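# Byzantine-Robust Sparse Learning Is Hard Only When the Attackers Pool Enough Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $s$-sparse regression on $m$ machines with $n$ samples each, when a fraction $\alpha$ of the machines is Byzantine. Up to logarithmic factors the optimal error is $\sqrt{s/(mn)}+\alpha/\sqrt n$. Against omniscient attackers, efficient methods are believed to miss it by a polynomial factor. We show that, when the attackers must learn the support from data, this gap depends on how much data they pool. One polynomial-time protocol, with $O(\log m)$ rounds and no knowledge of $\alpha$, attains the optimal error against every coalition of up to about $m^{3/4}$ machines. In sufficiently high dimension it also does so against almost linearly many machines that do not share data. Under the planted clique conjecture the exponent $3/4$ is sharp. The upper bounds cover the pseudo-Huber and quantile losses, unknown design covariance, and heavy-tailed noise.

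## 1 Introduction

A distributed estimator must cope with heavy-tailed observations and with machines that send arbitrary messages. Robust losses address the first problem, and robust aggregation addresses the second (Blanchard et al., 2017; Yin et al., 2018). Wang, Zhang and Li (2026) combine both with the surrogate likelihood of Jordan, Lee and Yang (2019) for sparse models. Their contamination term has order $\alpha\sqrt{s/n}$, as do those of Tu, Liu and Mao (2023) and Wu, Liang and Shi (2026), up to logarithms. The lower bound of Yin et al. is only $\alpha/\sqrt n$.

Removing the factor $\sqrt s$ meets a computational barrier. With $N=mn$, the semidefinite method of Balakrishnan et al. (2017), applied to machine averages, corresponds to the error
$$
\sqrt{s/N}+\alpha/\sqrt n+\sqrt{\alpha s/n}\;m^{-1/4},\tag{1}
$$
again up to logarithms. There is strong evidence that efficient methods cannot avoid the last term (Diakonikolas, Kane and Stewart, 2017; Brennan and Bresler, 2020). Ma et al. (2023) avoid it for sparse means by assuming that every nonzero coordinate is large, of order $\sqrt{\alpha/n}$ on our scale.

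The hard instances give the true parameter to the attackers. Yet the attackers have less data than the system they attack. Practical attacks often use only the compromised machines' samples (Baruch, Baruch and Goldberg, 2019; Fang et al., 2020). The sign-flip, random and zero-message attacks simulated by Wang, Zhang and Li do not even pool those samples. We ask how much the attackers must know before the barrier appears.

The answer is a window of coefficient sizes. Up to logarithmic factors, our protocol has optimal error except for the coefficients satisfying
$$
\frac1{\sqrt{hn}}\ \lesssim\ |\theta^\star_j|\ \lesssim\ \sqrt{\frac\alpha n}\;m^{-1/4},
$$
where $hn$ is the number of samples the attackers pool. Larger coefficients cannot be concealed from a second-moment test. Smaller ones cannot be located by the attackers. An attempt to cancel them puts most of its bias on irrelevant coordinates, where the server can see it. For a coalition of $h=\alpha m$ machines, the window is empty until $\alpha m\approx m^{3/4}$. Inside the window, estimation is planted-clique hard. To our knowledge, this is the first efficient method to attain the optimal rate across these regimes without a minimum signal condition.

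Several ingredients are borrowed. We use hard thresholding with relaxed sparsity (Jain, Tewari and Kar, 2014; Liu et al., 2020), an anchored gradient (Johnson and Zhang, 2013), and the semidefinite test of Balakrishnan et al. The hardness proof adapts the Bernoulli rotations of Brennan and Bresler. The main new results are the upper bounds, Theorems 1 and 2.

Section 2 defines the model, Section 3 states the algorithm and the results, and Section 4 discusses their limits. All proofs are in the supplement.

### Notations

We write $\|v\|$ for the Euclidean norm and $v_U$ for $v$ with the entries outside $U$ set to zero. Let $\|v\|_{(q)}=\max_{|U|\le q}\|v_U\|$, and let $\operatorname{top}_q(v)$ be a set of $q$ indices attaining this maximum. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise norms. Total variation distance is $\mathrm{TV}$, and $\Lambda=\log(md)$. Constants $c,C$ depend only on the parameter $\kappa$ below and may change between occurrences.

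## 2 Problem Background

Each machine holds $n$ independent samples from
$$
y=\langle x,\theta^\star\rangle+\varepsilon,\qquad \theta^\star=\sum_{i=1}^s b_i\mathbf e_{J_i}\in\mathbb R^d .
$$
The values $b\in\mathbb R^s$ are arbitrary and may include zeros. The distinct locations $J=(J_1,\dots,J_s)$ are random and independent of the pairs $(x,\varepsilon)$. Some randomness is needed to express ignorance, since a fixed $\theta^\star$ could be written into the attack.

Machine 1 is an honest server. A fixed unknown set $\mathcal B$ of $f=\alpha m$ machines is Byzantine, and $\mathcal M=[m]\setminus\mathcal B$.

An **adversary with budget $h$** writes all messages of $\mathcal B$. It knows $b$, the laws of $J$ and $(x,\varepsilon)$, and the protocol. It has unlimited computing power, reads every broadcast, and holds $hn$ samples that are independent of the honest data given $J$. It does not read the messages that honest machines send to the server.

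A coalition pooling its own data has $h=f$. We use $h=\infty$ for the omniscient adversary, which knows $\theta^\star$ and reads the honest messages before answering.

## 3 Main Results

Let $\ell$ be a convex loss. Each machine divides its data into an initial fold of size $\lfloor n/4\rfloor$, fold $0$ of size $n_0=2\lfloor n/4\rfloor$, and folds $1,\dots,T$ of size $\lfloor n/(4T)\rfloor$. Let $\widehat g_{k,t}(\theta)$ be the average of $-\ell'(y-\langle x,\theta\rangle)x$ over fold $t$ of machine $k$.

Let $K$ be a large constant integer. Take $L'=\sqrt{\Lambda/(sn)}$ and, with sufficiently large constants,
$$
\lambda_0\asymp\sqrt{\Lambda/n},\quad L\asymp\sqrt\Lambda,\quad \lambda\asymp\sqrt{\Lambda/m},\quad \delta\asymp\sqrt{s\Lambda/m}+s\Lambda/m,\quad T\asymp\log m .
$$
None of these depends on $\alpha$ or $h$.

**Algorithm 1 (anchored hard thresholding with variance tests).**

1. *Initialization.* The server minimizes the average loss on its initial fold plus $\lambda_0\|\theta\|_1$. It keeps the $s$ largest entries and broadcasts the result $\widehat\theta_0$.

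2. *Anchor round.* Machine $k$ sends $z_k=\sqrt{n_0}\,\widehat g_{k,0}(\widehat\theta_0)$. The server replaces each $z_k$ by its projection onto $z_1+[-L,L]^d$. From its own single-sample gradients $\zeta_1,\dots,\zeta_{n_0}$ at $\widehat\theta_0$ on fold $0$, it forms
$$
\widehat\Gamma=\frac1{n_0}\sum_{i\le n_0/2}(\zeta_{2i}-\zeta_{2i-1})(\zeta_{2i}-\zeta_{2i-1})^\top .
$$
For $w\in[0,1]^m$, define
$$
\widehat C(w)=\frac1{2m^2}\sum_{k,l}(w_k+w_l-1)_+\,(z_k-z_l)(z_k-z_l)^\top .
$$

3. *Rounds $t=1,\dots,T$.* The server broadcasts $\theta=\widehat\theta_{t-1}$. Machine $k$ sends $\Delta_k=\widehat g_{k,t}(\theta)-\widehat g_{k,t}(\widehat\theta_0)$. The server projects these onto $\Delta_1+[-L',L']^d$ and averages them to obtain $\bar\Delta$. A weight vector $w$ determines
$$
I=\{k:w_k\ge\tfrac34\},\qquad \widetilde g=\bar\Delta+\frac1{|I|\sqrt{n_0}}\sum_{k\in I}z_k,
$$
$$
P=\operatorname{top}_{Ks}(\theta-\widetilde g/\kappa),\qquad Q=\operatorname{supp}(\theta)\cup P\cup\operatorname{top}_{Ks}(\widetilde g).
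$$
The server finds $w$ such that, for all $A\succeq0$ with $\operatorname{tr}A\le1$,
$$
\langle A,\widehat C(w)-\widehat\Gamma\rangle\le\lambda\|A\|_1+\delta,\tag{2}
$$
$$
\langle A,\widehat C(w)-\widehat\Gamma\rangle\le2\delta\quad\text{if $A$ is supported on }Q\times Q.\tag{3}
$$
It sets $\widehat\theta_t=(\theta-\widetilde g/\kappa)_P$. The output is $\widehat\theta_T$.

To find $w$, try $f'=0,1,\dots,\lfloor m/10\rfloor$ in turn, each time starting from $w=\mathbf 1$. Put $G=4dL^2/\sqrt m$. While some $A$ violates (2) or (3), take a subgradient step of size $\delta/G^2$ on $w\mapsto\langle A,\widehat C(w)\rangle$. Project onto $\{w\in[0,1]^m:\sum_kw_k\ge m-f'\}$ and recompute $Q$. Move to the next $f'$ after $\lceil mG^2/\delta^2\rceil$ steps.

Checking (2) is a semidefinite program, and checking (3) is an eigenvalue computation. Additive accuracy $\delta$ suffices for both. The algorithm therefore runs in polynomial time. Each machine sends $d$ numbers per round.

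### 3.1 Attackers Who Pool Their Data

**Assumption A.** Fix $\kappa\ge1$. The constants $K,C$ are sufficiently large and $\alpha_0$ is sufficiently small.

- **(A1)** There are numbers $\pi_{ij}$ with $\mathbb P(J_i=j\mid J_{-i})\le\pi_{ij}$, $\sum_j\pi_{ij}\le2$ and $\sum_i\pi_{ij}\le1/K$.
- **(A2)** For every unit vector $v$, $\langle x,v\rangle$ has sub-Gaussian norm at most $\kappa$.
- **(A3)** Given $x$, the noise has a positive $C^2$ density $p_x$ with $|(\log p_x)''|\le\kappa$.
- **(A4)** The loss is convex and $1$-Lipschitz. The function $\Psi_x(t)=\mathbb E[\ell'(\varepsilon+t)\mid x]$ vanishes at $0$, and $H=\mathbb E[\Psi_x'(0)xx^\top]$ has eigenvalues in $[1/\kappa,\kappa]$.
- **(A5)** $\alpha\le\alpha_0$, $d\ge(K+1)s$, $\Lambda^2\le m\le n$ and $n\ge Cs^3\Lambda^4$. If $\ell'$ is $\kappa$-Lipschitz, $s^2$ may replace $s^3$.

**Remark 1.** (A1) holds for uniform locations. It also holds when the $J_i$ are independent and uniform on disjoint lists of $K$ candidates. Thus the adversary may know each location up to a *constant* number of choices, while the server knows nothing about the lists. (A3) allows Gaussian, logistic, Student and Cauchy noise, with a scale that depends on $x$. (A4) covers the pseudo-Huber and quantile losses.

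Define
$$
\underline\tau=\frac{c}{\sqrt{(h+1)n\Lambda}},\qquad \bar\tau=C\sqrt{\frac\alpha n}\Big(\frac\Lambda m\Big)^{1/4},\qquad W=\{i:\underline\tau<|b_i|<\bar\tau\}.
$$

**Theorem 1.** *Under Assumption A, for every $h\in[0,\infty]$ and every adversary with budget $h$, with probability at least $1-C/d$,*
$$
\|\widehat\theta_T-\theta^\star\|\le C\Big(\sqrt{\frac{s\Lambda}{N}}+\frac{\alpha\Lambda}{\sqrt n}+\|b_W\|\Big).\tag{4}
$$
*The last term vanishes for every $b$ if $h+1\le c\sqrt m/(\alpha\Lambda^{3/2})$. In particular, it vanishes for every coalition of $f\le c(m/\Lambda)^{3/4}$ machines that pool their data.*

**Remark 2.** The first two terms are optimal up to logarithms. With an isotropic Gaussian design, randomly permuting the coordinates transfers the sparse minimax bound (Raskutti, Wainwright and Yu, 2011) to uniform locations. The two-point attack of Yin et al. can be applied to one coefficient of constant size, which each attacker can locate from its own data.

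Since $\|b_W\|\le\sqrt s\,\bar\tau$, the same algorithm achieves (1) against omniscient attackers. Its proof does not use (A1) in that case.

### 3.2 Attackers Who Do Not Pool Their Data

Many more than $m^{3/4}$ attackers are harmless if each sees only its own sample. They may still agree on a strategy and a random seed.

**Theorem 2.** *Suppose Assumption A holds, $J$ is uniform, $d\ge m^2(s\Lambda)^5$ and $\alpha\le c/\sqrt\Lambda$. Give each Byzantine machine $n$ private samples in addition to a common pool of $hn$ samples. Its anchor message may use the pool and its own private samples. Then (4) holds with probability at least $1-C/\Lambda$. In particular, if $h=0$, then for every $b$,*
$$
\|\widehat\theta_T-\theta^\star\|\le C\Big(\sqrt{\frac{s\Lambda}{N}}+\frac{\alpha\Lambda}{\sqrt n}\Big).
$$

In both theorems, the limits on the attackers' knowledge are needed only in the anchor round.

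### 3.3 Hardness Inside the Window

We use the *planted clique conjecture* in the following form. For fixed $\eta>0$, no randomized polynomial-time test distinguishes $G(M,1/2)$ from the same graph with a random planted clique of size $\lfloor M^{1/2-\eta}\rfloor$, with error probabilities summing to at most $1/2$, for infinitely many $M$. As is customary, reductions may sample Gaussian variables.

**Theorem 3.** *Fix $\eta\in(0,1/10)$. Let $x\sim N(0,I_d)$ and $\varepsilon\sim N(0,1)$ be independent, and let $J$ be uniform. Let $m\to\infty$ with $m\le n,d\le m^{O(1)}$, $m^\eta\le s\le m^{1/2-\eta}$ and $m^{-1/2}\le\alpha\le1/2$. Suppose*
$$
\frac{m^\eta}{\sqrt{hn}}\le\tau\le m^{-\eta}\sqrt{\frac\alpha n}\;m^{-1/4}.
$$
*Under the planted clique conjecture, no polynomial-time protocol, whatever its communication, has error at most $\tau\sqrt s/10$ with probability $0.9$ for all $b\in(\{0\}\cup[\tau/2,2\tau])^s$ and all budget-$h$ adversaries controlling at most $\alpha m$ machines.*

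**Remark 3.** For $h=f\ge m^{3/4+2\eta}$, Theorem 3 forces the last term of (1), up to a factor $m^{-\eta}$. That term dominates when $m^{-1/2}\ll\alpha\ll s/\sqrt m$. For example, let $s$ be close to $\sqrt m$. As a coalition grows past $m^{3/4}$, the best polynomial-time error jumps from about $m^{-1/4}n^{-1/2}$ to about $m^{-1/8}n^{-1/2}$. By Theorem 2, there is no jump when the machines do not share data.

The jump is purely computational. Imposing (3) on all sets of size $3Ks$, in exponential time, removes $\|b_W\|$ from (4) by the same proof.

## 4 Discussion

The computational barrier in Byzantine-robust sparse regression comes from attackers who can locate weak coefficients and then cancel them. The three theorems determine how much pooled data this takes.

The results have limits. They need some uncertainty about the support and a first round that the attackers cannot overhear. The upper bounds assume $m\le n$ and known $s$ and $\kappa$, and we have not optimized the logarithms or the running time. The lower bound is conditional and covers $s\le m^{1/2-\eta}$. We do not treat several separate coalitions of intermediate size, or the sparse SVM.

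---

**Organization of the Supplement.** Section A fixes notation. Section B proves the theorems and ends with the technical lemmas.

## A Definitions and Additional Notation

Constants written $C_0$ do not depend on $K$ or $\alpha_0$. We choose $K$ and $\alpha_0$ first, then the constant in $\bar\tau$, and the constant in (A5) last. Put
$$
\rho=\sqrt{s\Lambda/m}+\alpha\Lambda,\qquad q=4Ks,\qquad r=C\Lambda\sqrt{s/n}.
$$
Let $g(\theta)=-\mathbb E[\ell'(y-\langle x,\theta\rangle)x\mid J]$, $\mu=\sqrt{n_0}\,g(\widehat\theta_0)$ and $\sigma=(\log p_x)'(\varepsilon)$.

A nonzero coefficient is *large* if $|b_i|\ge\bar\tau$. It is *small* if it is neither large nor indexed by $W$. Let $S_1$ and $S_0$ be the locations of the large and small coefficients. Set $\vartheta=\sqrt{n_0}\,\theta^\star_{S_0}$, so that $\|\vartheta\|_\infty\le1$.

The *view* $V$ consists of the pooled samples, the adversary's seed, the server's samples, and the locations of all coefficients that are not small. In Theorem 1, the projected Byzantine anchors are functions of $V$. So is
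$$
\mu^0=\sqrt{n_0}\,H(\widehat\theta_0-\theta^\star+\theta^\star_{S_0}).
$$
Let $\widetilde\mu$ be the projection of $\mu^0$ onto $z_1+[-L,L]^d$. Set $\nu^0=\mu^0-\mu$ and $\nu=\widetilde\mu-\mu$.

In a round with iterate $\theta$ and selected set $I$, define
$$
D=\sqrt{n_0}\,\|\theta-\theta^\star\|,\qquad \omega=\sqrt{n_0}\,(\widetilde g-g(\theta)),\qquad \beta=|\mathcal B\cap I|/|I|,
$$
$$
u=\frac1{|I|}\sum_{k\in\mathcal B\cap I}(z_k-\widetilde\mu),\qquad \omega^{\mathcal B}=\frac1{|I|}\sum_{k\in\mathcal B\cap I}(z_k-\mu)=u+\beta\nu .
$$
Because $\theta$ vanishes outside $Q$,
$$
\sqrt{n_0}\,\|\theta^\star_{Q^c}\|\le D.\tag{5}
$$

A round is *regular* if $\|\theta-\theta^\star\|\le r$ and the conclusions of Lemmas 2–4 hold. In that case the box $z_1+[-L,L]^d$ contains $\mu+[-L/2,L/2]^d$. With Lemmas 1 and 2 and (A5), this gives
$$
\|\nu^0-H\vartheta\|\le1,\qquad |\nu_j|\le|\nu^0_j|,\qquad |\nu_j-\nu^0_j|\le2(\nu^0_j)^2/L.\tag{6}
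$$

## B Proofs of Main Results

**Proof Roadmap.** Proposition 1 bounds the Byzantine bias on the tested coordinates and on large coefficients. Proposition 2 shows that only an $O(1/K)$ share of its squared size can fall on small coefficients. Propositions 3 and 4 apply this to the two attack models. A contraction argument then proves Theorems 1 and 2.

### B.1 Proof of Theorems 1 and 2

**Proposition 1.** *In a regular round the search stops with $f'\le f$, and $|I|\ge m/2$. Moreover,*
$$
\|\omega-\omega^{\mathcal B}\|_{(q)}+\|\omega^{\mathcal B}_Q\|\le C\rho,\qquad \|\omega^{\mathcal B}\|_{(Ks)}\le C\rho+C_0D,\tag{7}
$$
$$
\|\omega^{\mathcal B}_U\|\le C\rho+C\sqrt{\alpha\lambda|U|}\quad\text{for all }|U|\le s.\tag{8}
$$

**Proposition 2.** *Let $Y_1,\dots,Y_d\in[-2L,2L]^{\mathcal B}$ be functions of $V$ and independent randomness. Let $\pi_j=\sum_{i\text{ small}}\pi_{ij}$. With probability at least $1-C/d$, simultaneously for all $a\in\mathbb R^{\mathcal B}$,*
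$$
\sum_{j\in S_0}\langle a,Y_j\rangle^2\le10\sum_{j=1}^d\pi_j\langle a,Y_j\rangle^2+12fL^2\Lambda\|a\|^2.\tag{9}
$$
*Here (A1) is needed only for the small coefficients.*

**Proposition 3.** *In the setting of Theorem 1, with probability at least $1-C/d$, every regular round satisfies*
$$
\|\omega^{\mathcal B}_{S_0\setminus Q}\|\le C\rho+C_0(K^{-1/2}+\alpha)D.
$$

**Proposition 4.** *In the setting of Theorem 2, with probability at least $1-C/\Lambda$, every regular round satisfies*
$$
\|\omega^{\mathcal B}_{S_0\setminus Q}\|\le C\rho+C_0(K^{-1/2}+\alpha L)D.
$$

*Proof of Proposition 1.* By Lemma 3, the projection leaves honest anchors unchanged. For $w^*=\mathbf 1_{\mathcal M}$ we have $\widehat C(w^*)=(1-\alpha)^2\widehat C_{\mathcal M}$, where $\widehat C_{\mathcal M}$ is the empirical covariance of the honest anchors. Hence $w^*$ satisfies (2), and (3) for every $|Q|\le q$, with slack $\delta$.

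The map $w\mapsto\langle A,\widehat C(w)\rangle$ is convex, and its subgradients have norm at most $G$. When $f'=f$, each step therefore decreases $\|w-w^*\|^2$ by at least $\delta^2/G^2$. Its initial value is $f<m$, so the search stops with $f'\le f$. Then $\sum_k(1-w_k)\le f$, which gives $|I^c|\le4f$ and $|\mathcal M\cap I|\ge m/2$.

Fix a $q$-sparse unit vector $v$. Put $a_k=\langle v,z_k-\mu\rangle$, and let $\bar a$ be the mean of $a_k$ over $\mathcal M\cap I$. Lemma 3(iii) and Cauchy–Schwarz give
$$
|\bar a|\le\frac Cm\Big(\sqrt{ms\Lambda}+\sqrt{f(f+s)\Lambda}\Big)\le C\rho .
$$
With Lemma 4, this proves $\|\omega-\omega^{\mathcal B}\|_{(q)}\le C\rho$.

Suppose now that $v^\top(\widehat C(w)-\widehat\Gamma)v\le t$ for some $t\ge0$. Since $(w_k+w_l-1)_+\ge1-(1-w_k)-(1-w_l)$, the contribution of honest pairs to $v^\top\widehat C(w)v$ is at least
$$
(1-\alpha)^2v^\top\widehat C_{\mathcal M}v-\frac2m\sum_{k\in\mathcal M}(1-w_k)a_k^2-\frac2m\sum_{k\in\mathcal M}\alpha a_k^2\ \ge\ v^\top\widehat\Gamma v-C(\delta+\alpha\Lambda).
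$$
Here we used Lemma 3(ii) and (iii). Both sums have weights in $[0,1]$ totalling at most $f$, so each is bounded by a sum over at most $f$ honest machines.

Pairs in $(\mathcal B\cap I)\times(\mathcal M\cap I)$ have weight at least $1/2$, and all other pairs contribute nonnegatively. Jensen's inequality gives
$$
\frac1m\sum_{k\in\mathcal B\cap I}(a_k-\bar a)^2\le C(t+\delta+\alpha\Lambda).
$$
Since $\alpha(\delta+\alpha\Lambda)\le C\rho^2$, Cauchy–Schwarz yields $|\langle v,\omega^{\mathcal B}\rangle|\le C\rho+C\sqrt{\alpha t}$. For $v$ supported on $Q$, take $t=2\delta$. For $v$ supported on $U$, take $t=\lambda|U|+\delta$. This proves the first part of (7), and (8).

Finally, $\sqrt{n_0}\|g(\theta)\|\le2\kappa D$ by Lemma 1. As $Q\supseteq\operatorname{top}_{Ks}(\widetilde g)$,
$$
\sqrt{n_0}\,\|\widetilde g\|_{(Ks)}\le2\kappa D+\|\omega_Q\|\le2\kappa D+C\rho .
$$
Thus $\|\omega\|_{(Ks)}\le4\kappa D+C\rho$, which gives the second part of (7). ∎

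*Proof of Proposition 2.* We may assume that $f\ge1$ and $h<\infty$, and we include the extra randomness in $V$. Number the small coefficients $1,\dots,s_0$.

Let $\mathcal L_i(j)$ be the likelihood of the $N_h=(h+1)n$ samples in $V$ when $b_i$ is moved to location $j$. By (A3),
$$
\Big|\log\frac{\mathcal L_i(j)}{\mathcal L_i(J_i)}\Big|\le2|b_i|\max_{j'}\Big|\sum_l\sigma_lx_{lj'}\Big|+2\kappa b_i^2\max_{j'}\sum_lx_{lj'}^2 .
$$
By Lemma 1 and Bernstein's inequality, with probability at least $1-e^{-3\Lambda}$ the right side is at most $C_0(|b_i|\sqrt{N_h\Lambda}+b_i^2N_h)$. This is at most $1/2$ because $|b_i|\le\underline\tau$.

Hence the event $E_i=\{\max_{j,j'}\mathcal L_i(j)/\mathcal L_i(j')\le e\}$ has probability at least $1-e^{-3\Lambda}$. It is determined by $(V,J_{-i})$, and Bayes' rule gives
$$
\mathbb P(J_i=j\mid V,J_{-i})\le e\,\mathbb P(J_i=j\mid J_{-i})\le e\pi_{ij}\quad\text{on }E_i.\tag{10}
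$$

Let $\mathbb P_i$ and $\mathbb E_i$ denote conditioning on $(V,J_1,\dots,J_{i-1})$. Call $j$ *heavy at step $i$* if $\mathbb P_i(J_i=j)>2e\pi_{ij}$. By (10), a heavy $j$ satisfies $\mathbb P_i(J_i=j)\le2\mathbb P_i(J_i=j,E_i^c)$. Therefore $J_i$ is heavy with probability at most $2e^{-3\Lambda}$.

Put
$$
X_i=\frac{Y_{J_i}Y_{J_i}^\top}{4fL^2}\,\mathbf 1\{J_i\text{ is not heavy}\}.
$$
Then $0\preceq X_i\preceq I_f$ and $4fL^2\,\mathbb E_iX_i\preceq2e\sum_j\pi_{ij}Y_jY_j^\top$.

For a fixed symmetric $M$ and a random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{M+X}\le\operatorname{tr}e^{M+\log\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3). Also $\log\mathbb Ee^X\preceq(e-1)\mathbb EX$ when $0\preceq X\preceq I_f$. Applying these facts successively gives
$$
\mathbb E\operatorname{tr}\exp\Big(\sum_iX_i-(e-1)\sum_i\mathbb E_iX_i\Big)\le f .
$$
With probability at least $1-fe^{-3\Lambda}$, the matrix in the exponent is thus at most $3\Lambda I_f$. If in addition no $J_i$ is heavy, (9) follows, since $2e(e-1)<10$. ∎

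*Proof of Proposition 3.* Apply (9) with $Y_j=(z_{kj}-\widetilde\mu_j)_{k\in\mathcal B}$ and $a=\mathbf 1_{\mathcal B\cap I}/|I|$. The inequality is uniform in $a$, so $I$ may depend on all the data. Since $\pi_j\le1/K$, $\sum_j\pi_j\le2s$ and $\|a\|^2\le4f/m^2$, we obtain from (7)
$$
\|u_{S_0}\|\le\sqrt{20/K}\,\|u\|_{(Ks)}+C\rho\le C_0K^{-1/2}(D+\beta\|\nu\|)+C\rho.\tag{11}
$$

We claim that
$$
\beta\|\nu\|\le C\rho+C_0\|u_{S_0}\|+C_0\alpha D.\tag{12}
$$
If $\|\vartheta\|\le4\kappa$, this follows from (6) and $\beta\le2\alpha$. Otherwise (6) gives $\|\nu\|\le\|\nu^0\|\le2\kappa\|\vartheta\|$. Taking $L\ge32\kappa^3$, it also gives
$$
\langle\vartheta,\nu\rangle\ge\frac{\|\vartheta\|^2}\kappa-\|\vartheta\|-\frac2L\|\nu^0\|^2\ge\frac{\|\vartheta\|^2}{2\kappa}\ge\frac{\|\vartheta\|\,\|\nu\|}{4\kappa^2}.
$$
On the other hand, (5) and (7) give
$$
\beta\langle\vartheta,\nu\rangle=\langle\vartheta_Q,\omega^{\mathcal B}-u\rangle+\beta\langle\vartheta_{Q^c},\nu\rangle\le\|\vartheta\|\,(C\rho+\|u_{S_0}\|+4\kappa\alpha D).
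$$
This proves (12).

For large $K$, substituting (12) into (11) gives $\|u_{S_0}\|\le C\rho+C_0K^{-1/2}D$. The result follows from $\omega^{\mathcal B}=u+\beta\nu$ and (12). ∎

*Proof of Proposition 4.* The private samples may jointly determine $J$, so Proposition 2 does not apply to the actual anchors. We couple them to anchors for which it does. We may assume that $\Lambda$ is large.

**Step 1: decoys.** For each small $i$, draw $K-1$ decoy locations. All decoys are drawn uniformly without replacement from $[d]\setminus\{J_1,\dots,J_s\}$. Let $\Omega_i$ consist of $J_i$ and its decoys, and let $\Omega=\bigcup_i\Omega_i$.

The off-diagonal part of $H_{\Omega\Omega}$ has expected squared Frobenius norm at most $Cs^2/d$, and $\|\vartheta\|^2\le s$. By Markov's inequality and (6), outside an event of probability $Cs^3/d$,
$$
\|\nu_U\|\le\kappa\|\vartheta_U\|+2\quad\text{for all }U\subseteq\Omega.\tag{13}
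$$

**Step 2: coupling.** Condition on $V$, $J$ and the decoys, and fix $k\in\mathcal B$. Let $\Phi$ be its projected anchor, restricted to $\Omega$ and rounded to a grid of mesh $1/m$. It takes at most $e^{Cs\Lambda}$ values.

Obtain $\theta^{(i)}$ from $\theta^\star$ by deleting the small coefficients $i+1,\dots,s_0$. Let $P_i$ be the law of $\Phi$ when the private samples are drawn with parameter $\theta^{(i)}$. By Lemma 1,
$$
\mathrm{TV}(P_i,P_{i-1})\le C_0\sqrt n\,|b_i|.
$$
Let $\gamma_{ki}$ be the distance between the same two laws after coordinate $J_i$ is deleted.

Couple $P_i$ and $P_{i-1}$ identically on their common part. The two remaining measures still have difference $P_i-P_{i-1}$. They can therefore be coupled to agree outside $J_i$, except on mass $\gamma_{ki}$. Join these couplings into a Markov chain that starts from the actual $\Phi\sim P_{s_0}$ and ends at $P_0$. Do this independently for each $k$.

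Extend the last variable of the chain to a full projected anchor $z_k^0$, distributed as under $\theta^{(0)}$. Since $\theta^{(0)}$ is a function of $V$, the conditional law of $(z_k^0)_{k\in\mathcal B}$ depends only on $V$.

**Step 3: few entries change.** Call machine $k$ *exceptional* if some step $i$ of its chain changes a coordinate other than $J_i$.

Given $V$, $J_{-i}$ and the decoys, the rounded anchor on $\Omega\setminus\{J_i\}$ is a fixed statistic of the private samples. On $E_i$, the argument for (10) shows that $J_i$ has conditional probabilities at most $2e/d$. Lemma 5 gives
$$
\mathbb E\gamma_{ki}\le e^{-3\Lambda}+C(s\Lambda/d)^{1/4}+C\sqrt n\,\bar\tau^2\le\frac{C}{s\Lambda\sqrt m}.
$$
The last step uses $d\ge m^2(s\Lambda)^5$ and (A5). By Markov's inequality, at most $\sqrt m$ machines are exceptional with probability at least $1-C/\Lambda$.

The chains are conditionally independent. By Bernstein's inequality, with probability at least $1-C/d$, each step $i$ changes at most $C_0(f\sqrt n|b_i|+\Lambda)$ of them.

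Define $u^0$ as $u$, with $z_k^0$ in place of $z_k$. Changed entries differ by at most $2L$, and unchanged entries by at most $1/m$. Since $m\ge\Lambda^2$,
$$
\|(u-u^0)_U\|\le C\rho+C_0\alpha L\|\vartheta_U\|\quad\text{for all }U\subseteq\Omega.\tag{14}
$$

**Step 4: conclusion.** Given the unordered sets $\Omega_i$, the small coefficients satisfy (A1) with $\pi_{ij}=\mathbf 1\{j\in\Omega_i\}/K$. Apply Proposition 2 conditionally to the anchors $z^0_k$. It gives $\|u^0_{S_0}\|\le\sqrt{10/K}\,\|u^0_\Omega\|+C\rho$. For large $K$, it follows that
$$
\|u^0_{S_0}\|\le C_0K^{-1/2}\|u^0_{\Omega\setminus S_0}\|+C\rho\le C_0K^{-1/2}D+C\rho .
$$
The last inequality uses (7), (13) and (14), because $\vartheta$ vanishes on the decoys. For $U=S_0\setminus Q$,
$$
\|\omega^{\mathcal B}_U\|\le\|u^0_{S_0}\|+\|(u-u^0)_U\|+\beta\|\nu_U\|.
$$
Now apply (13), (14) and (5). ∎

*Proof of Theorems 1 and 2.* Consider a regular round. For $U=S_1\setminus Q$, (5) gives $\sqrt{n_0|U|}\,\bar\tau\le D$. If the constant in $\bar\tau$ is large, the second term of (8) is therefore an arbitrarily small multiple of $D$.

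Set $Q'=Q\cup S_0\cup S_1$. Combining this with (7) and Proposition 3 or 4 gives
$$
\|\omega_{Q'}\|\le C\rho+D/(8\kappa^2).\tag{15}
$$

Let $\theta^\circ=\theta^\star_{S_0\cup S_1}$ and $v=(\theta-\widetilde g/\kappa)_{Q'}$. The operator norm of $I_d-H/\kappa$ is at most $1-\kappa^{-2}$. Lemma 1, (15) and the smallness of $r$ yield
$$
\|v-\theta^\circ\|\le\Big(1-\frac3{4\kappa^2}\Big)\|\theta-\theta^\star\|+\|b_W\|+\frac{C\rho}{\sqrt n}.
$$

The new iterate is $v_P$. With $F=\operatorname{supp}(\theta^\circ)\setminus P$, we have $v_P-\theta^\circ=(v-\theta^\circ)_{P\cup F}-v_F$. At least $(K-1)s$ indices of $P$ lie outside $\operatorname{supp}(\theta^\circ)$, and their entries in $v$ dominate those of $v_F$ in absolute value. Hence $\|v_F\|\le\|v-\theta^\circ\|/\sqrt{K-1}$. For large $K$,
$$
\|\widehat\theta_t-\theta^\star\|\le\Big(1-\frac1{2\kappa^2}\Big)\|\widehat\theta_{t-1}-\theta^\star\|+C\Big(\frac\rho{\sqrt n}+\|b_W\|\Big).
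$$

Both the initial error and the additive term are $O(\Lambda\sqrt{s/n})$. If the constant in $r$ is large, induction and a union bound over Lemmas 2–4 show that all rounds are regular, with the stated probability. After $T\asymp\log m$ rounds, the initial error contributes at most $C\sqrt{s\Lambda/N}$. This proves (4). The statements about an empty window follow by checking $\bar\tau\le\underline\tau$. ∎

### B.2 Proof of Theorem 3

Start from a graph on $2m$ vertices, with clique size $k=\lfloor(2m)^{1/2-\eta}\rfloor$ in the planted case.

**Step 1: a Gaussian matrix.** Take the adjacency matrix between $m$ vertices and $\lfloor ms/k\rfloor$ other vertices. In the planted case, with probability $1-o(1)$, the clique occupies $k_1=(1+o(1))k/2$ rows and $k_2=(1+o(1))s/2$ columns.

For $0<\mu_0\le c/\sqrt{\log m}$, there is a polynomial-time randomized map that sends $1$ to $N(\mu_0,1)$ and a fair bit to $N(0,1)$, each within total variation $O(m^{-3})$ (Ma and Wu, 2015; Brennan and Bresler, 2020, Section 7.1). Apply it entrywise, pad to $d$ columns with Gaussian noise, and permute the columns randomly.

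Up to total variation $o(1)$, the resulting matrix $X$ is standard Gaussian in the null case. In the planted case it has mean $\mu_0\mathbf 1_R\mathbf 1_S^\top$, where $|R|=k_1$ and $S$ is uniform of size $k_2$.

**Step 2: mixing rows.** Put $p=\alpha/k$. Let $A$ be an $(m-1)\times m$ matrix with independent entries $p-\mathrm{Bernoulli}(p)$. Since $mp\ge m^\eta/2$, the matrix Bernstein inequality gives $\|A\|_{\mathrm{op}}\le\varrho:=C\sqrt{mp\log m}$ with probability $1-o(1)$. Choose
$$
\mu_0=2\varrho\sqrt{2n}\,\tau/\alpha=O(m^{-\eta/2}\sqrt{\log m}).
$$
With a fresh standard Gaussian matrix $X'$, form
$$
Z=AX/\varrho+(I-AA^\top/\varrho^2)^{1/2}X'.
$$

In the null case, $Z$ is standard Gaussian. In the planted case, given $A$, $R$ and $S$, its rows are independent $N(a_l\mathbf 1_S,I_d)$. Here $a_l=\mu_0(pk_1-t_l)/\varrho$, and $t_l$ counts the Bernoulli successes of row $l$ within $R$.

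With probability $1-o(1)$, at most $\alpha m$ rows have $t_l>0$. All other rows have the same mean $\sqrt{2n}\,\theta$, where $\theta=\tau'\mathbf 1_S$ and $\tau'=2k_1\tau/k=(1+o(1))\tau$.

**Step 3: regression data.** Convert each row $z$ into one worker's data as follows. Draw $\mathbf y\sim N(0,I_n)$. Except with probability $e^{-cn}$, we have $\chi:=\|\mathbf y\|/\sqrt{2n}\le1$. With fresh standard Gaussian $\xi\in\mathbb R^d$ and $\Xi\in\mathbb R^{n\times d}$, take the design matrix
$$
\frac{\mathbf y}{\|\mathbf y\|}\big(\chi z+\sqrt{1-\chi^2}\,\xi\big)^\top+\Big(I_n-\frac{\mathbf y\mathbf y^\top}{\|\mathbf y\|^2}\Big)\Xi .
$$

If $z\sim N(\sqrt{2n}\,\theta,I_d)$, this produces independent pairs with $y\sim N(0,1)$ and $x\mid y\sim N(y\theta,I_d)$. This law and the regression law with parameter $\theta$ are both centered Gaussian, with covariance determinant $1$. Their Kullback–Leibler divergence is
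$$
\tfrac12\Big(\mathbb E\big[\|x\|^2+(y-\langle x,\theta\rangle)^2\big]-d-1\Big)=\tfrac12\|\theta\|^4 .
$$
Since $n\|\theta\|^2=O(m^{-3\eta})$ and $m\le n$, the divergence summed over all samples is $o(1)$. Give the server data with parameter $0$. This adds $n\|\theta\|^2/2=o(1)$.

**Step 4: the attack needs only budget $h$.** Condition on $k_1$, $k_2$ and $(t_l)$. The set $S$ remains uniform. Let the workers with $t_l>0$ be Byzantine.

The adversary averages $yx$ over its $hn$ samples and thresholds at $\tau'/2$. With probability $1-o(1)$, the maximal coordinate error is $O(\sqrt{\log d/(hn)})=o(\tau)$, so it recovers $S$. For each Byzantine worker it draws $z\sim N(a_l\mathbf 1_S,I_d)$, applies Step 3, and follows the protocol on the resulting data.

Now run the protocol on the data built from the graph. Up to total variation $o(1)$, the null case is an execution with $\theta^\star=0$ and no attack. The planted case is a mixture of executions allowed by the theorem, each with $\|\theta^\star\|\ge\tau\sqrt s/2$. If the protocol had the stated accuracy, the test $\|\widehat\theta\|>\tau\sqrt s/5$ would have total error at most $0.2+o(1)$. This contradicts the conjecture. ∎

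### B.3 Technical Lemmas

**Lemma 1.** *For all $t$, $\mathbb E[e^{t\sigma}\mid x]\le e^{\kappa t^2/2}$ and $|\Psi_x'(t)|\le\sqrt\kappa$. Moreover,*
$$
\|g(\theta)-H(\theta-\theta^\star)\|\le C_0\|\theta-\theta^\star\|^2 .
$$
*Changing one coefficient by $b$ changes the law of $n$ samples by at most $C_0\sqrt n|b|$ in total variation.*

*Proof.* Integrate the inequality $p_x(\varepsilon+t)\ge p_x(\varepsilon)e^{t\sigma-\kappa t^2/2}$ over $\varepsilon$. This proves the first claim, so $\mathbb E[\sigma\mid x]=0$ and $\mathbb E[\sigma^2\mid x]\le\kappa$. Hence $|\Psi_x'|\le\int|p_x'|\le\sqrt\kappa$ and $|\Psi_x''|\le\int|p_x''|\le2\kappa$.

The gradient bound follows from $g(\theta)=-\mathbb E[\Psi_x(\langle x,\theta^\star-\theta\rangle)x]$, Taylor's formula and (A2). For the last claim, the divergence per sample is at most $\kappa b^2\mathbb Ex_j^2/2$, and Pinsker's inequality applies. ∎

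**Lemma 2.** *With probability at least $1-e^{-3\Lambda}$, $\|\widehat\theta_0-\theta^\star\|\le C_0\sqrt{s\Lambda/n}$.*

*Proof.* We use the convexity argument of van de Geer (2008). Put $R=32\kappa s\lambda_0$, which is small by (A5). By Lemma 1, the excess risk at $\theta^\star+v$ is at least $\|v\|^2/(4\kappa)$ on the ball $\|v\|_1\le R$.

Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), applied to exponential moments, bound the deviation of the empirical excess risk on this ball by $C_0R\sqrt{\Lambda/n}\le\lambda_0R/4$, with the stated probability.

Let $\widehat v$ be the error of the penalized estimator, and let $v=\widehat v\min(1,R/\|\widehat v\|_1)$. By convexity,
$$
\frac{\|v\|^2}{4\kappa}+\lambda_0\|v\|_1\le\frac{\lambda_0R}4+2\lambda_0\sqrt s\,\|v\|\le\frac{\lambda_0R}2+\frac{\|v\|^2}{8\kappa}.
$$
Thus $\|v\|_1<R$, so $v=\widehat v$ and $\|\widehat v\|^2\le4\kappa\lambda_0R$. Keeping the $s$ largest entries at most doubles the error. ∎

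**Lemma 3.** *For $k\in\mathcal M$, let $\xi_k=z_k-\mu$ before projection. With probability at least $1-e^{-3\Lambda}$, the following hold for all $q$-sparse unit vectors $v$ and all $E\subseteq\mathcal M$:*

- *(i) $\max_{k\in\mathcal M}\|\xi_k\|_\infty\le L/2$;*
- *(ii) $\|\widehat C_{\mathcal M}-\widehat\Gamma\|_{\max}\le\lambda$, $\ |v^\top(\widehat C_{\mathcal M}-\widehat\Gamma)v|\le\delta$ and $v^\top\widehat\Gamma v\le C$;*
- *(iii) $|\sum_{k\in\mathcal M}\langle v,\xi_k\rangle|\le C\sqrt{ms\Lambda}$ and $\sum_{k\in E}\langle v,\xi_k\rangle^2\le C(|E|+s)\Lambda$.*

*Proof.* Condition on $J$ and $\widehat\theta_0$. The vectors $\xi_k$ and the vectors $(\zeta_{2i}-\zeta_{2i-1})/\sqrt2$ form two i.i.d. families, each of size at least $m/8$. They are centered and have the same covariance. Their sub-Gaussian norms are at most $C_0$, because $|\ell'|\le1$.

Apply the sub-Gaussian tail bound to linear terms and Bernstein's inequality to quadratic terms. Take union bounds over the entries, over $1/4$-nets of the $q$-sparse spheres, which have $e^{Cs\Lambda}$ points in total, and over the at most $m^{|E|}$ sets of each size. The bound on $v^\top\widehat\Gamma v$ uses $n\ge s\Lambda$. ∎

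**Lemma 4.** *Condition on $J$ and the past, and suppose that $\theta$ and $\widehat\theta_0$ are within $r$ of $\theta^\star$. With probability at least $1-e^{-3\Lambda}$, whatever the Byzantine machines send,*
$$
\sqrt{n_0}\,\|\bar\Delta-g(\theta)+g(\widehat\theta_0)\|_{(q)}\le C\rho .
$$

*Proof.* Since $\ell'$ is monotone and bounded, Lemma 1 gives
$$
\mathbb E\big[(\ell'(\varepsilon+t)-\ell'(\varepsilon+t'))^2\mid x\big]\le C_0|t-t'|^\gamma
$$
with $\gamma=1$. If $\ell'$ is Lipschitz, this holds with $\gamma=2$. In both cases (A5) gives $r^\gamma\le c/(s\Lambda)$, with $c$ as small as we wish.

For $p\ge2$, each coordinate of a single-sample increment has $p$th absolute moment at most $C_0^p\,p!\,r^\gamma$. The current folds are fresh and have size of order at least $n/\Lambda$. By Bernstein's inequality, each honest $\Delta_k$ is within $L'/2$ of its mean in every coordinate, and their average is within $L'/\sqrt m$.

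Thus honest increments are unchanged by the projection, and projected Byzantine increments are within $2L'$ of that mean. The coordinatewise error of $\bar\Delta$ is at most $L'(m^{-1/2}+2\alpha)$. Multiply by $\sqrt{n_0q}$. ∎

The last lemma says that a short message barely detects a coefficient placed at a random location. It is in the spirit of Shamir (2014) and Braverman et al. (2016).

**Lemma 5.** *Let $n\ge C_0$, $nb^2\le1$ and $1\le B\le n$. Let $\Phi$ be a function of $n$ samples taking at most $e^B$ values, with law $P^\Phi_\theta$ under parameter $\theta$. Then*
$$
\frac1d\sum_{j=1}^d\mathrm{TV}(P^\Phi_{\theta+b\mathbf e_j},P^\Phi_\theta)\le C_0\sqrt n\,|b|\big((B/d)^{1/4}+|b|\big).
$$

*Proof.* Work under parameter $\theta$. Put
$$
r_{lj}=\frac{p_{x_l}(\varepsilon_l-bx_{lj})}{p_{x_l}(\varepsilon_l)},\qquad \Pi_{lj}=\prod_{l'\le l}r_{l'j}.
$$
By (A3), $|\log r_{lj}+b\sigma_lx_{lj}|\le\kappa b^2x_{lj}^2/2$. Hence $\log r_{lj}$ has sub-exponential norm $O(|b|)$, and its mean is nonpositive. Taylor's formula gives $\mathbb Er_{lj}^4\le1+C_0b^2$, so $\mathbb E\Pi_{lj}^4\le C_0$. It also shows that the centered variable $r_{lj}-1+b\sigma_lx_{lj}$ has variance at most $C_0b^4$.

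For $R>0$, decompose
$$
\Pi_{nj}-1=\sum_l\Pi_{l-1,j}(r_{lj}-1)=X_j+X_j',\qquad X_j=-b\sum_l\min(\Pi_{l-1,j},R)\,\sigma_lx_{lj}.
$$
The remainder $X_j'$ is a sum of martingale differences. Since $(\Pi-R)_+^2\le\Pi^4/R^2$, we have $\mathbb E(X_j')^2\le C_0n(b^4+b^2/R^2)$.

Twice the $j$th distance equals $\mathbb E[a_j(\Phi)(\Pi_{nj}-1)]$ for suitable signs $a_j(\Phi)$. For each fixed sign vector $a$, the sum $\sum_ja_jX_j$ is a martingale in $l$. By (A2) and Lemma 1, its increments have conditional sub-exponential norm at most $C_0|b|R\sqrt d$. Its expected maximum over the at most $e^B$ possible sign vectors is therefore at most $C_0|b|R\sqrt{dnB}$. Divide by $d$, add the remainder, and choose $R=(d/B)^{1/4}$. ∎
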